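\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\lcm}{lcm}
\newcommand{\kk}{{\mathbf{k}}}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\Q}{{\mathbb{Q}}}
\newcommand{\Z}{{\mathbb{Z}}}
\newcommand{\F}{{\mathbb{F}}}
\newcommand{\SNR}{\text{\normalfont SNR}}

\begin{document}

\title{Sample Complexity of Boolean Multireference Alignment from a Fraction of the Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Boolean multireference alignment with consecutive deletions, a cyclic binary signal of length $L$ is seen through noisy windows of length $K$ at unknown positions. At low SNR the number of observations needed grows as $\SNR^{-t}$, where $t$ is the order of the autocorrelations inside a window that identify the signal. We prove that $t$ is bounded in terms of $L/K$ alone, for every pair of signals that can be told apart at all. For signals with no repeated word of length $K-1$, the worst case is $t=\Theta(1+\log(L/K))$ once $K\ge 8\log_2L+5$. When $L/K$ is bounded, all such signals can be recovered with a number of observations and operations polynomial in $L$ and $1/\SNR$. The main tool is a general inequality: if two distributions on the Boolean cube differ at $n$ points of affine rank $r$, then they differ in a moment of order $O(1+\log(n/r))$.
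\end{abstract}

\section{Introduction}

Boolean multireference alignment (BMA) with consecutive deletions asks for a signal $x:\Z_L\to\{0,1\}$, up to a cyclic shift, given observations
\begin{equation}\label{model}
Y_i(j)=x(S_i+j)\oplus Z_i(j),\quad i\in[N],\ j\in[K].
\end{equation}
Here $2\le K\le L$, the hidden positions $S_i$ are uniform in $\Z_L$, the errors $Z_i(j)$ are Bernoulli with parameter $p$, and all these variables are independent.

Abbe, Pereira and Singer \cite{APS} introduced this model to describe alignment from partial views. They showed that at low signal-to-noise ratio (SNR) the sample complexity scales as $\SNR^{-t}$, where $t$ is the least order at which the autocorrelations that fit in a window separate the signals. They estimated $t$ only for $K=L$, and obtained $t=3$ for primes $L\ge7$. The same exponent governs generic real signals \cite{Perry}.

For $K=L$, the order is bounded by an absolute constant. Gr\"unbaum and Moore \cite{GM} proved that six suffices for every $L$; see \cite{Pebody,KK} for refinements, \cite{CO} for a constructive version, and \cite{BVW} for a use in trace reconstruction. These arguments take the Fourier transform of the complete autocorrelations, which windows do not provide. Work on partial views has concentrated on generic or random signals, as in multi-segment reconstruction \cite{Zehni}, super-resolution \cite{Super} and shotgun sequencing \cite{MRTM}.

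In the worst case, already for $K=L/2$, we know of no earlier bound better than $t\le\log_2L+1$. That bound uses only the number of windows. It follows from the minimum size of a null design \cite{FP}, and the same halving argument appears in population recovery \cite{WY}. It leaves open whether losing half of each observation can cost an unbounded power of the SNR.

We show that it cannot. The order is at most $72L/K$ for any two distinguishable signals. For repeat-free signals, the usual setting of sequence assembly, we determine the worst-case order up to a constant factor: it is logarithmic in $L/K$. We also give a recovery algorithm that is polynomial in $L$ and $1/\SNR$ when $L/K$ is bounded. General population recovery \cite{DST} runs in polynomial time as well, but with a degree that grows as the SNR decreases.

The proofs rest on Theorem \ref{rankthm}, an inequality between the size and the rank of a null design. It also determines, up to a constant factor, the order needed for mixtures of Boolean signals of prime length with unknown shift distributions.

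\section{BMA Problem with Consecutive Deletions}

As in \cite{APS}, let $\SNR=(p-\frac12)^2$. Throughout, $\lambda=L/K$. The \emph{windows} of $x$ are the words
$$(x(s+1),\dots,x(s+K)),\qquad s\in\Z_L.$$
Occurrences of words are always counted cyclically. Two signals are \emph{distinguishable} if their multisets of windows differ. For $p\ne\frac12$, this holds exactly when they give different laws in (\ref{model}).

The de Bruijn graph has the words of length $K-1$ as vertices. Each word of length $K$ is an edge from its prefix to its suffix. The windows of $x$ span a subgraph, and we write $m(x)$ for the largest number of vertex-disjoint directed cycles in this subgraph.

We call $x$ \emph{repeat-free} if its $L$ words of length $K-1$ are distinct. Its subgraph is then a single cycle of length $L$. Hence $m(x)=1$, and $x$ is distinguishable from every signal other than its shifts. Almost all signals are repeat-free when $K-2\log_2L\to\infty$.

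\section{Results}

\begin{definition}
For $\kk=(k_1,\dots,k_d)\in\Z^d$, the corresponding autocorrelation of order $d$ is
$$A_\kk(x)=\frac1L\sum_{s\in\Z_L}x(s+k_1)\cdots x(s+k_d).$$
For distinguishable $x,x'$, let $t(x,x')$ be the least $d$ such that $A_\kk(x)\ne A_\kk(x')$ for some $\kk\in[K]^d$.
\end{definition}

By \cite[Theorem III.2]{APS}, for fixed $L$ and $K$ the optimal error exponent for deciding between $x$ and $x'$ is of order $\SNR^{t(x,x')}$ as $\SNR\to0$.

\begin{theorem}\label{main}
(a) Any two distinguishable signals satisfy
\begin{equation}\label{upper}
t(x,x')\le\max\{12\log_2\lambda+42,\ 12\,m(x)\}\le72\lambda.
\end{equation}
In particular, a repeat-free signal is determined up to shift, among all signals, by its autocorrelations of order at most $12\log_2\lambda+42$ inside a window.

(b) If $8\log_2L+5\le K\le L/4$, there are two distinguishable repeat-free signals with $t(x,x')\ge\lfloor\log_2\lambda\rfloor$.
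\end{theorem}

The upper bound has an algorithmic counterpart. Put
$$d_0=\lceil12\log_2\lambda\rceil+41,\qquad D=2d_0+2.$$

\begin{theorem}\label{algo}
Let $p\ne\frac12$ be known and let $0<\varepsilon<1$. There is an algorithm that, given
$$N\ge 2L^2(4\,\SNR)^{-D}\ln(2K^D/\varepsilon)$$
observations of any repeat-free signal, returns a shift of that signal with probability at least $1-\varepsilon$. It uses $NL^{O(D)}$ arithmetic operations.
\end{theorem}

Call $\nu:\{0,1\}^K\to\R$ \emph{$d$-null} if $\sum_y\nu(y)q(y)=0$ for every polynomial $q$ of degree at most $d$. A nonzero $d$-null function satisfies the classical bound \cite{FP}
\begin{equation}\label{FPbound}
|\supp\nu|\ge2^{d+1}.
\end{equation}
Indeed, a coordinate that is not constant on the support splits $\nu$ into two nonzero $(d-1)$-null functions. The next theorem shows that exponentially many points are needed \emph{per dimension}. For $S\subset\{0,1\}^K$, let $\rk S$ be the rank over $\Q$ of the vectors $(1,y)$, $y\in S$.

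\begin{theorem}\label{rankthm}
The support $S$ of a nonzero $d$-null function satisfies
$$|S|\ge2^{(d-5)/12}\,\rk S.$$
\end{theorem}

For arbitrary real points, $|S|/\rk S$ need only grow linearly in $d$, as $d+2$ points on a line show. Linear bounds of this kind are known as Segre and Kruskal bounds \cite{NT,LP}. The exponential growth is a Boolean phenomenon, and the parity function on a subcube shows that faster growth is impossible.

\begin{corollary}\label{mix}
Let $L$ be prime. Consider two distributions on $\{0,1\}^L$, each supported on the shifts of at most $m$ signals, with arbitrary weights. If their moments agree up to order $\lceil12\log_2m\rceil+18$, they are equal. If $L\ge2\log_2m+5$, order $\lfloor\log_2m\rfloor$ does not suffice, even with uniform shifts.
\end{corollary}

Two questions remain open. We do not know the optimal constant in front of $\log_2\lambda$. We also do not know whether the term $12m(x)$ in (\ref{upper}) can be removed, so for signals with many disjoint cycles our bound is only linear in $\lambda$.

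\section{Proof Techniques}

We use three published theorems.

\begin{itemize}
\item \emph{Gr\"unbaum--Moore} \cite[Theorem 4]{GM}. Two Boolean signals on $\Z_P$ with the same $A_\kk$ for all $\kk\in\Z_P^6$ are shifts of each other.
\item \emph{Fine--Wilf} \cite{FW}. Two sequences with periods $P$ and $P'$ that agree in $P+P'$ consecutive places are equal. A word of length at least $P+P'$ that has both periods has period $\gcd(P,P')$.
\item \emph{Rado--Horn} \cite{Horn}. If every subspace $W$ contains at most $k\dim W$ members of a finite family of vectors, then the family can be partitioned into $k$ independent subfamilies.
\end{itemize}

\begin{IEEEproof}[Proof of Theorem \ref{main}(a)]
Theorem \ref{rankthm} will give a linear relation on the windows whose counts in $x$ and $x'$ differ. We spread this relation along the window and obtain a recurrence, which extends the autocorrelations beyond the window. The spreading uses the following finite variant of a theorem of Cassaigne \cite{Cassaigne}, proved below.

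\begin{claim}\label{branch}
Let $5\le k\le L$. Given two signals, there are at most $432(L/k)^2$ words $u$ of length $k$ such that each of $u0$ and $u1$ occurs in at least one of them. The same holds for $0u$ and $1u$.
\end{claim}

For a word $w$ of length $k\le K$, let $\nu_k(w)$ be its number of occurrences in $x$ minus its number of occurrences in $x'$. The marginal of $\nu_K$ on any $k$ consecutive coordinates is $\nu_k$.

Let $d=\max\{d_0,12m(x)\}$ and suppose that $t(x,x')>d$. Then every $\nu_k$ is $d$-null. Since $\nu_K\ne0$, we have $K>d\ge41$. Put $k_0=\lfloor K/3\rfloor$, so that $k_0>K/4$.

\emph{Step 1: a relation.} By Theorem \ref{rankthm},
\begin{equation}\label{lowrank}
\rk\supp\nu_K\le2L\cdot2^{-(d_0-5)/12}\le K/4<k_0.
\end{equation}
The coordinates $k_0+1,\dots,2k_0$ are therefore linearly dependent on $\supp\nu_K$. So there are $k_0<a\le a+e\le2k_0$ and rationals $c_0,\dots,c_e$, with $c_0c_e\ne0$, such that the form
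\begin{equation}\label{defect}
\Delta_b(w)=c_0w_b+c_1w_{b+1}+\dots+c_ew_{b+e}
\end{equation}
vanishes on $\supp\nu_K$ for $b=a$. Call a word $w$ of length $k$ \emph{regular} if $\Delta_b(w)=0$ for all $1\le b\le k-e$.

Let $k_1=k_0+e+1$, $w\in\supp\nu_{k_1}$ and $1\le b\le k_0+1$. The interval of length $k_1$ whose $b$-th position is $a$ lies inside $[K]$. By the marginal property, some word of $\supp\nu_K$ equals $w$ on this interval, and so $\Delta_b(w)=0$. Thus every word of $\supp\nu_{k_1}$ is regular.

\emph{Step 2: a recurrence.} We show by induction on $k$, for $k_1<k\le K$, that every word of $\supp\nu_k$ is regular.

An irregular word $w\in\supp\nu_k$ has an irregular prefix or suffix $u$ of length $k-1$. If $u$ is the prefix, then by induction
$$\nu_k(u0)+\nu_k(u1)=\nu_{k-1}(u)=0.$$
One term is nonzero, so both are, and $u$ is counted by Claim \ref{branch}. The case of a suffix is symmetric. Hence $\supp\nu_k$ contains at most
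$$4\cdot432\,(4\lambda)^2<2^{15}\lambda^2\le2^{d}$$
irregular words. For each $b$, the function $\Delta_b\nu_k$ is $(d-1)$-null and is supported on these words. It vanishes by (\ref{FPbound}), which completes the induction.

\emph{Step 3: periodic sequences.} Since $c_0c_e\neq0$, a regular word of length $K$ is determined by its prefix of length $K-1$, and also by its suffix. So each vertex of the de Bruijn graph has at most one incoming and one outgoing edge in $\supp\nu_K$. The total incoming and outgoing weights at $u$ both equal $\nu_{K-1}(u)$. It follows that $\supp\nu_K$ is a union of vertex-disjoint cycles, and that $\nu_K$ is constant on each.

Let $z_i:\Z\to\{0,1\}$ be the periodic sequence spelled by the $i$-th cycle, and let $\beta_i\ne0$ be the total weight of that cycle. No two of the $z_i$ are shifts of each other. A cycle with $\beta_i>0$ consists of windows of $x$, so there are at most $m(x)$ such cycles. Since $\sum_i\beta_i=0$, some $\beta_i$ is negative.

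View the $z_i$ as signals on $\Z_P$ for a common period $P$. Because $\nu_K$ is $d$-null,
\begin{equation}\label{global}
\sum_i\beta_iA_\kk(z_i)=0
\end{equation}
for all $\kk$ of length at most $d$ with entries in $[K]$. All the $z_i$ satisfy the recurrence with coefficients $c_0,\dots,c_e$. For every $n\in\Z$, it expresses $z_i(s+n)$ as a linear combination of $z_i(s+1),\dots,z_i(s+K)$, with coefficients that depend on neither $i$ nor $s$. Thus (\ref{global}) holds for all $\kk$ of length at most $d$ with entries in $\Z$.

Consider
$$Q(z)=\prod_{i:\beta_i>0}\ \sum_{\kk\in\Z_P^6}\big(A_\kk(z)-A_\kk(z_i)\big)^2.$$
We have $A_\kk A_{\kk'}=\frac1P\sum_{s\in\Z_P}A_{(\kk,\kk'+s)}$, where $s$ is added to every entry of $\kk'$. So $Q$ is a constant plus a linear combination of autocorrelations of order at most $12m(x)\le d$. Hence $\sum_i\beta_iQ(z_i)=0$.

However, $Q(z_i)=0$ when $\beta_i>0$, and $Q(z_i)>0$ when $\beta_i<0$ by the Gr\"unbaum--Moore theorem. This contradiction proves the first inequality in (\ref{upper}).

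\emph{Step 4: counting cycles.} For the second inequality it suffices to show that $m(x)\le6\lambda$. Take a family of disjoint cycles in the subgraph of $x$. The subgraph has at most $L$ edges, so at most $3\lambda$ of these cycles are longer than $K/3$.

For each of the other cycles, pick a position where one of its edges occurs in $x$. If two of these positions were within distance $K/3$, the two windows would overlap in at least $2K/3$ letters. The two cycles would then coincide by the Fine--Wilf theorem. So there are at most $3\lambda$ of these cycles as well.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Claim \ref{branch}]
By reversal it suffices to treat $u0$ and $u1$. Let $h=\lfloor k/5\rfloor$. Cut the two signals into a total of at most $12L/k$ arcs, each with at most $h+1$ positions. For each word $u$ to be counted, fix an occurrence of $u0$ and one of $u1$, and record the arcs that contain their last letters. We show that an ordered pair of arcs is recorded at most three times.

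Unroll the signals that contain the two arcs into sequences $f,g$ on $\Z$, placing both arcs inside $[0,h]$. Each word recorded here gives $i,j\in[0,h]$ such that, with $\delta=j-i$,
$$f(n)=g(n+\delta)\ \ (i-k\le n<i),\qquad f(i)\ne g(j).$$
Each of $i$ and $j$ determines the word. So does $\delta$, because $i$ is the first $n\ge0$ with $f(n)\ne g(n+\delta)$.

Assume there are at least two words. On $I=[h-k,-1]$ we have $f(n)=g(n+\delta)$ for each of them. So the difference of any two values of $\delta$ is a period of $f|_I$, and it is at most $2h$. Since $|I|\ge4h$, the Fine--Wilf theorem shows that the least period $q$ of $f|_I$ divides all these differences.

Let $F$ be the $q$-periodic extension of $f|_I$. Then $G(n)=F(n-\delta)$ does not depend on the word. Let $\alpha$ be the first $n\ge0$ with $f(n)\ne F(n)$, and let $\beta$ be the first $n\ge-h$ with $g(n)\ne G(n)$. Either may be infinite.

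For each word, $g=G$ on $I+\delta\supset[-h,\delta-1]$. So $\beta-\delta$ is the first $n\ge0$ with $g(n+\delta)\ne F(n)$. As $i$ is finite, either $\alpha=\beta-\delta<\infty$ or $i=\min\{\alpha,\beta-\delta\}$. Hence $\delta=\beta-\alpha$, or $i=\alpha$, or $j=\beta$. Each alternative holds for at most one word.
\end{IEEEproof}

We turn to Theorem \ref{rankthm}. We first prove a version over $\F_2$, where a linear form cuts a set into just two pieces. Write $\rk_2$ for linear rank over $\F_2$.

\begin{lemma}\label{split}
Let $T$ be a set of vectors over $\F_2$ that contains two disjoint bases of its span. There is a linear form $h$ such that the sets $T_i=\{v\in T:h(v)=i\}$ satisfy
$$\rk_2T_0+\rk_2T_1\ge\tfrac98\rk_2T.$$
\end{lemma}

\begin{IEEEproof}
Let $B,B'$ be the bases and $r=|B|$. Choose a maximal pair $I\subset B$, $J\subset B'$ such that $I\cup J$ is independent and $(B\setminus I)\cup J$ is a basis. The empty pair qualifies, so a maximal one exists. Let $k=|I|=|J|$.

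First take $h$ equal to $0$ on $I$ and to $1$ on $J$. The set $J\cup(B\cap T_1)$ lies in $T_1$ and in the basis $(B\setminus I)\cup J$. The set $B\cap T_0$ is also independent. So the two ranks add up to at least $r+k$, which is enough if $k\ge r/8$.

Otherwise, let $Z$ be the span of $I\cup J$. Expand any $b'\in B'\setminus Z$ in the basis $(B\setminus I)\cup J$. Some term $b$ lies outside $Z$, and then $b\in B\setminus I$. Exchanging $b$ for $b'$ gives another basis. By maximality, $I\cup J\cup\{b,b'\}$ is dependent. Since $b,b'\notin Z$ and the field is $\F_2$, this means that $b\equiv b'\pmod Z$.

Choose $r-2k$ elements $b'$ of $B'$ that form a basis modulo $Z$, each with such a partner $b\ne b'$. A random linear form separates each pair with probability $\frac12$, so some $h$ separates at least half of the pairs. Each of the $r-2k$ classes modulo $Z$ meets $T_0$ or $T_1$, and the separated classes meet both. The ranks therefore add up to at least $\frac32(r-2k)\ge\frac98r$.
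\end{IEEEproof}

\begin{lemma}\label{even}
Call a finite set $T$ of vectors over $\F_2$ \emph{$j$-even} if $\sum_{v\in T}h_1(v)\cdots h_j(v)=0$ for all linear forms $h_1,\dots,h_j$. If $j\ge2$ and $T$ is $j$-even, then
$$|T|\ge2\,(9/8)^{j-2}\,\rk_2T.$$
\end{lemma}

\begin{IEEEproof}
Since $h^2=h$, the set $T$ is $i$-even for $1\le i\le j$. Let $B\subset T$ be a basis of its span, with dual forms $h_b$, $b\in B$. If a linear form $g$ vanishes on $T\setminus B$, then
$$g(b)=\sum_{v\in T}g(v)h_b(v)=0$$
for every $b\in B$. So $T\setminus B$ contains a second basis. This proves the case $j=2$.

For $j>2$, apply Lemma \ref{split}. Taking $h_j=h$ shows that $T_1$ is $(j-1)$-even, and then so is $T_0=T\setminus T_1$. Adding the inductive bounds for $T_0$ and $T_1$ gives the result.
\end{IEEEproof}

Reducing modulo $2$ in the given coordinates can destroy almost all of the rank. The next lemma chooses coordinates in which this does not happen. It is a $2$-adic analogue of Forster's radial isotropic position \cite{Forster}, and its proof modifies lattices in the manner of Langton \cite{Langton}. Given a lattice $\Lambda$ of full rank in $\Q^r$ and a vector $v\ne0$, let $v^\circ$ be the primitive vector of $\Lambda$ on the ray through $v$. Let $\bar v\ne0$ be the class of $v^\circ$ in $\Lambda/2\Lambda$.

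\begin{lemma}\label{lattice}
Suppose a family of vectors in $\Q^r$ can be partitioned into $k$ independent subfamilies. Then there is a lattice $\Lambda$ such that every subspace $W$ of $\Lambda/2\Lambda$ contains $\bar v$ for at most $k\dim W$ members $v$ of the family.
\end{lemma}

\begin{IEEEproof}
By adding vectors, we may assume that the subfamilies are bases $B_1,\dots,B_k$. Choose $\Lambda$ to minimize the positive integer
$$\Phi(\Lambda)=\prod_{i=1}^k\Big[\Lambda:\sum_{v\in B_i}\Z v^\circ\Big].$$
Suppose that $W$ contains $\bar v$ for $n$ members. The lattice
$$\Lambda'=\{z/2:\ z\in\Lambda,\ z+2\Lambda\in W\}$$
contains $\Lambda$ with index $2^{\dim W}$. It also contains $v^\circ/2$ for those $n$ members. Thus $\Phi(\Lambda')\le2^{k\dim W-n}\Phi(\Lambda)$, and minimality gives $n\le k\dim W$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{rankthm}]
We may assume $d\ge6$. Let $\nu$ be $d$-null with support $S$. The conditions on $\nu$ are rational linear equations, so we may take $\nu$ rational without changing its support.

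The rational affine functions on $S$ form a space of dimension $\rk S$. For a subspace $U$, let $\supp U$ be the set of points where some member of $U$ is nonzero. Choose $U\ne0$ to minimize
$$\kappa=|\supp U|/\dim U.$$
Then $1\le\kappa\le|S|/\rk S$.

For $y\in\supp U$, let $v_y\in U^*$ be evaluation at $y$. If $W$ is a subspace of $U^*$, its annihilator in $U$ has support $\{y:v_y\notin W\}$. By minimality this set has at least $\kappa(\dim U-\dim W)$ points. So $W$ contains at most $\kappa\dim W$ of the $v_y$.

Put $k=\lceil\kappa\rceil\le2\kappa$. By the Rado--Horn theorem, Lemma \ref{lattice} applies to the family $(v_y)$. Let $\Lambda\subset U^*$ be the resulting lattice, and write $v_y=\gamma_yv_y^\circ$.

Let $j=\lfloor d/2\rfloor$. Take $g_1,\dots,g_j\in U$ that are integer-valued as linear forms on $\Lambda$, and take affine functions $\ell_1,\dots,\ell_j$ with integer coefficients. Their product has degree at most $d$ and vanishes on $S\setminus\supp U$. Therefore
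\begin{equation}\label{integral}
\sum_{y\in\supp U}\nu(y)\gamma_y^{\,j}\prod_{i=1}^jg_i(v_y^\circ)\,\ell_i(y)=0.
\end{equation}
Rescale the nonzero numbers $\nu(y)\gamma_y^{\,j}$ to integers with greatest common divisor $1$. Let $S_0\ne\emptyset$ be the set of points where they are odd, and let
$$T=\{\bar v_y\otimes(1,y):y\in S_0\}\subset(\Lambda/2\Lambda)\otimes\F_2^{K+1}.$$
The reductions of the products $g\otimes\ell$ span the linear forms on this space. So (\ref{integral}), taken modulo $2$, says that $T$ is $j$-even.

The points $y$ are Boolean, so they remain distinct modulo $2$. Since $\bar v_y\ne0$, this gives $|T|=|S_0|$. A linear map sends each $\bar v_y\otimes(1,y)$ to $\bar v_y$, so Lemma \ref{lattice} gives $\rk_2T\ge|S_0|/k$. By Lemma \ref{even}, $k\ge2(9/8)^{j-2}$. As $(9/8)^6>2$, we conclude that
$$|S|/\rk S\ge\kappa\ge(9/8)^{j-2}\ge2^{(d-5)/12}.$$
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{main}(b)]
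Let $j=\lfloor\log_2\lambda\rfloor-1\ge1$. Choose $2^j$ disjoint arcs of length $2K$ in $\Z_L$, called blocks, and label them by $u=(u_0,\dots,u_{j-1})\in\F_2^j$. Number the positions in a block by offsets $0,\dots,2K-1$, and call offset $K$ the center.

Let $R_0,\dots,R_{2K-1}$ be independent fair bits. At offset $i\ne K$ of block $u$, both signals equal $R_i\oplus u_{i\bmod j}$. At the center, $x$ equals $R_K\oplus u_0\oplus\dots\oplus u_{j-1}$, and $x'$ has the opposite value. Each position outside the blocks receives a fresh fair bit, the same in both signals.

Let $T\subset[K]$ with $|T|\le j$, and consider
\begin{equation}\label{signed}
M_T(x)=\sum_{s\in\Z_L}\prod_{i\in T}(-1)^{x(s+i)}.
\end{equation}
A translate $s+T$ that avoids the centers contributes equally for $x$ and $x'$. A translate that contains a center lies inside its block. Group it with the translates that have the same offsets in the other blocks. For either signal the group contributes $\pm\sum_u(-1)^{\ell(u)}$, where $\ell$ is the sum of all $j$ coordinates and of at most $j-1$ further coordinates. The form $\ell$ is nonzero, so the contribution vanishes. Thus $M_T(x)=M_T(x')$, and all autocorrelations of order at most $j$ inside a window agree.

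Next fix two distinct positions, and read a word of length $K-1$ from each, in either signal. We bound the probability that the two words are equal. Call an index \emph{tied} if the two words use the same random bit there.

Suppose more than half of the indices are tied. The first word meets at most two blocks, and within each of them all of its indices are tied or none are. So the words run through two different blocks, at the same offsets, for at least $(K-1)/4\ge2j$ consecutive indices. Every residue modulo $j$ occurs among these offsets away from the center. The labels of the blocks differ, so the words differ.

Otherwise, equality of the words imposes at least $(K-1)/2$ equations, each on the sum of two different random bits. Each bit is used at most once in each word, so these equations form a loopless multigraph of maximum degree $2$. A spanning forest contains at least half of them, and its equations are independent. The words are then equal with probability at most $2^{-(K-1)/4}\le1/(2L^2)$.

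There are $4\binom L2<2L^2$ choices of positions and signals. So for some outcome, words at distinct positions always differ. Then $x$ and $x'$ are repeat-free and $x'$ is not a nonzero shift of $x$. Since $x\ne x'$, they are distinguishable, and $t(x,x')\ge j+1$.
\end{IEEEproof}

The algorithm uses a variant of the extraction of atoms from moment matrices \cite{HL}. For a finite set $S\subset\Z^n$, let $V_d$ be the space of functions on $S$ given by polynomials of degree at most $d$. Call a point of $S$ \emph{$d$-isolated} if its indicator belongs to $V_d$.

\begin{lemma}\label{extract}
Let $d\ge1$ and $S\subset\{0,\dots,L\}^n$ with $n\le L$. The $d$-isolated points of $S$ can be computed in $L^{O(d)}$ arithmetic operations from the sums over $S$ of the monomials of degree at most $2d+2$.
\end{lemma}

\begin{IEEEproof}
The data give the Gram matrix of the monomials of degree at most $d+1$. This determines the spaces $V_d\subset V_{d+1}$ and the maps $V_d\to V_{d+1}$ of multiplication by the coordinates.

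Start with $J=V_d$, and repeatedly replace $J$ by the subspace that all these maps send into $J$. This ends with the largest ideal of $\Q^S$ contained in $V_d$, which is spanned by the indicators of the $d$-isolated points. Split it into eigenspaces, one coordinate at a time, trying the eigenvalues $0,\dots,L$. The joint eigenvalues are the required points.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{algo}]
For $T\subset[K]$, the statistic $\prod_{i\in T}(-1)^{Y(i)}$ has mean $(1-2p)^{|T|}M_T(x)/L$. The number $M_T(x)$ in (\ref{signed}) is an integer with the parity of $L$. By Hoeffding's inequality and a union bound, rounding the empirical means gives all $M_T(x)$ with $|T|\le D$ exactly, with probability at least $1-\varepsilon$. So assume that the autocorrelations of order at most $D$ inside a window are known.

\emph{Step 1: a relation.} Apply Lemma \ref{extract} with $d=d_0$ to the set $S$ of windows. Let $S'$ be the set of windows that are not $d_0$-isolated. If $S'$ is empty, we know all the windows, and we follow the cycle that they form.

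Otherwise, by linear duality, a generic $d_0$-null function supported in $S$ has support exactly $S'$. Thus $K>d_0$, and $\rk S'<k_0$ as in (\ref{lowrank}). Subtracting the isolated windows gives the second moment matrix of $S'$. From its block on the coordinates $k_0+1,\dots,2k_0$ we compute a form $\Delta_a$, as in (\ref{defect}), that vanishes on $S'$. Define $k_1$ and regular words as before.

\emph{Step 2: the irregular windows.} Let $n_k(w)$ be the number of occurrences in $x$ of a word $w$ of length $k$. We compute $n_k$ on irregular words for $k=k_1,\dots,K$.

If $w$ has length $k_1$ and $\Delta_b(w)\ne0$, then $n_{k_1}(w)$ is the number of windows that contain $w$ with its $b$-th letter at position $a$. Such windows lie outside $S'$, so they are known.

For $k>k_1$, call an irregular word of length $k$ a \emph{candidate} if its prefix and suffix of length $k-1$ each either are regular or occur in $x$. One of the two is irregular, so there are at most $4L$ candidates, and we can list them. Every irregular word that occurs in $x$ is a candidate. The counts of the candidates satisfy the following linear equations, with known right sides:
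\begin{itemize}
\item For each irregular word $u$ of length $k-1$ that occurs in $x$, both $n_k(u0)+n_k(u1)$ and $n_k(0u)+n_k(1u)$ equal $n_{k-1}(u)$.
\item For each $b$ and each monomial $q$ of degree less than $d_0$, the sum $\sum_wn_k(w)\Delta_b(w)q(w)$ has the value given by the autocorrelations.
\end{itemize}

We claim that the solution is unique. Let $\nu$ be the difference of two solutions. Take $w\in\supp\nu$, and let $v$ be $w$ without its first and last letters.

If $v$ is irregular, the first equations show that both extensions of the prefix of $w$ are candidates. Then $v0$ and $v1$ both occur in $x$. By Claim \ref{branch}, there are at most $4\cdot432(4\lambda)^2$ such words $w$.

If $v$ is regular, then the prefix or the suffix of $w$ is an irregular word of $x$. At that place in $x$, a failure of the recurrence is followed, or preceded, by at least $k_0$ positions where the recurrence holds. There are at most $L/k_0$ failures of each kind, and hence at most $4L/k_0\le16\lambda$ such words $w$.

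In total, $|\supp\nu|<2^{15}\lambda^2\le2^{d_0}$. Each $\Delta_b\nu$ is $(d_0-1)$-null, so it vanishes by (\ref{FPbound}). Candidates are irregular, so $\nu=0$.

\emph{Step 3: assembly.} Suppose that some window is irregular, and start from it. If the current window has suffix $u$ of length $K-1$, the next one is the only window with prefix $u$. If the list of irregular windows contains such a word, take it. Otherwise the next window is regular, and the recurrence gives its last letter. After $L$ steps we have a shift of $x$.

\emph{Step 4: signals with no irregular window.} Now $x$ satisfies the recurrence everywhere. As for (\ref{global}), we obtain all its autocorrelations on $\Z_L$ of order at most $14$. We invert them by treating frequencies according to their order, as in \cite{GM,CO}.

For $n\mid L$, define the folded signal $x_n(i)=\sum_{s\equiv i\ (\mathrm{mod}\ n)}x(s)$ on $\Z_n$. Its autocorrelations are linear in those of $x$. Let $E$ be the set of $n$ such that $\hat x$ is nonzero at some frequency of order $n$. By Galois conjugation, $\hat x$ is then nonzero at all of them. The set $E$ is determined by the autocorrelations of order two.

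Let $n,n'\in E$, possibly equal, and let $l=\lcm(n,n')$. Every element of a finite cyclic group is a sum of at most three generators. So every character of $\Z_l$, as a function of $s$, is proportional to a product of at most six nonzero Fourier coefficients of $x_l(\cdot+s)$. Hence the $l$ shifts of $x_l$ are distinct and $6$-isolated, and Lemma \ref{extract} finds them.

For each $n\in E$, fix one shift $z_n$ of $x_n$, and write $x_n=z_n(\cdot+\tau_n)$. Folding any one shift of $x_l$ onto $\Z_n$ and $\Z_{n'}$ reveals $\tau_n-\tau_{n'}$ modulo $\gcd(n,n')$. Choose values $\tau_n'\in\Z_n$ one at a time, consistently with these differences. By the Chinese remainder theorem, every consistent partial choice has the form $\tau'_n=\tau_n+s$ for a common $s$. So the choice can always be continued, and it ends with the folded signals of a single shift of $x$. These give all the nonzero Fourier coefficients of that shift, and we recover it by linear algebra.
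\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{mix}]
For prime $L$, the polynomial $1+z+\dots+z^{L-1}$ is irreducible over $\Q$. So a nonconstant Boolean signal has no vanishing Fourier coefficient, and its shifts are linearly independent. A constant signal has only one shift.

If the two distributions differ, the support $S$ of their difference meets at most $2m$ orbits. Hence $\rk S\ge|S|/(2m)$. If their moments agree up to order $d$, Theorem \ref{rankthm} gives $d\le12\log_2m+17$.

For the lower bound, let $j=\lfloor\log_2m\rfloor+1$. Consider the signals $1u10^{L-j-2}$ with $u\in\{0,1\}^j$. Since $L-j-2>j$, the final run of zeros is the unique longest one, so no two of these signals are shifts of each other. Take the uniform mixture over $u$ of even parity and the uniform mixture over $u$ of odd parity, with uniform shifts. Each uses $2^{j-1}\le m$ signals. They are different, and their moments of order less than $j$ agree.
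\end{IEEEproof}

\end{document}
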